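\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\normone}[1]{\|#1\|_1}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\vx}{{\bm x}}
\newcommand{\vy}{{\bm y}}
\newcommand{\vz}{{\bm z}}
\newcommand{\vu}{{\bm u}}
\newcommand{\vv}{{\bm v}}
\newcommand{\vw}{{\bm w}}
\newcommand{\vh}{{\bm h}}
\newcommand{\vc}{{\bm c}}
\newcommand{\vp}{{\bm p}}
\newcommand{\z}{\widehat{\bm z}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Elementary proofs for tail-minimization]{Elementary proofs of the recovery bounds for tail-minimization and of the linear convergence of the proximal HPP algorithm}
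\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Short, self-contained proofs are given for the two main results of Huang and Li on tail-minimization: the recovery bound under the restricted isometry property (RIP), and the linear convergence of a proximal alternating algorithm for the tail-lasso. The recovery bound is obtained by applying the RIP to a single set of columns, with no decomposition of the error into sparse pieces. The hypothesis becomes weaker and the constants smaller. The convergence of the iterates and its rate both follow from one inequality for quadratic polynomials, which is proved by linear algebra. Neither the {\L}ojasiewicz theorem nor the stable manifold theorem is needed, and the result holds for every matrix, every estimated support and every proximal parameter.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a nearly sparse signal $\vx\in\R^n$ is observed through
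\[
\vy=A\vx+\vw,
\]
where $A\in\R^{m\times n}$ and $\vw$ is noise, and that an estimate $T\subset[n]$ of its support is available. \emph{Tail-minimization} \cite{LLM}, also known as modified compressed sensing \cite{VL}, penalizes only the entries outside $T$. Its constrained form is
\begin{equation}\label{eq:mod1}
\min_{\vz\in\R^n}\ \normone{\vz_{T^c}}\qquad\text{s.t.}\quad\norm{A\vz-\vy}\le\epsilon,
\end{equation}
and its penalized form, with $\lambda>0$, is the tail-lasso
\begin{equation}\label{eq:mod2}
\min_{\vz\in\R^n}\ f(\vz):=\tfrac12\norm{A\vz-\vy}^2+\lambda\normone{\vz_{T^c}}.
\end{equation}
The paper of Huang and Li \cite{HL} has two main results. One is an error bound for \eqref{eq:mod1} under the RIP \cite[Theorem 2.3]{HL}, which comes with two variants \cite[Theorems 2.6 and 2.11]{HL}. The other is the linear convergence of a proximal algorithm for \eqref{eq:mod2} based on the Hadamard product parametrization (HPP) \cite[Theorem 3.7]{HL}. We reprove all four theorems.

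There are two standard routes to such error bounds. The route of Cand\`es \cite{Can} sorts the error, cuts it into blocks and sums RIP estimates over the blocks. It was adapted to \eqref{eq:mod1} by Jacques \cite{Jac} and is the one followed in \cite{HL}. The route of Cai and Zhang \cite{CZ} thresholds the error, writes the small part as a convex combination of sparse vectors, and applies a quadratic identity with a tuned parameter. It gives sharp conditions, and has been extended to prior support information \cite{CL} and to the lasso \cite{Zha}.

The convergence proof in \cite{HL} combines the {\L}ojasiewicz theorem, an induction that traps the iterates near a cluster point as in \cite{ABRS}, a classification of second-order critical points, the saddle avoidance theorem of \cite{LZT}, and a lower bound for the Hessian. For $T=\emptyset$, the relevant Kurdyka--{\L}ojasiewicz (KL) exponents at minimizers, $1/2$ under strict complementarity and $3/4$ in general, were obtained by Ouyang, Liu, Pong and Wang \cite{OLPW} through variational analysis. For $T\ne\emptyset$ there is a further difficulty: the coercivity and the definiteness of the Hessian used in \cite{HL} both fail (Remark \ref{re:scale}).

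Our simplifications are the following.
\begin{itemize}
\item For the error bounds we keep the threshold of \cite{CZ}, but never decompose the small part of the error. Instead we select the largest entries of the vector it is paired with. One submatrix of $A$ then suffices, and the three bounds follow from one short lemma.
\item For the algorithm we use that its objective is a quadratic polynomial in the squares $(u_j\pm v_j)^2$. A global inequality for quadratic polynomials gives both convergence and the linear rate, with no compactness argument, trapping induction or Hessian bound. Almost sure optimality comes from a $2\times2$ eigenvalue problem and a classical cone argument, which we include.
\end{itemize}

Section 2 treats the error bounds and Section 3 the algorithm. The two sections are independent, and no proof relies on a cited result. Section 4 contains closing comments.

We write $\vh_U$ for the vector that agrees with $\vh$ on $U$ and vanishes elsewhere, $\circ$ for the entrywise product, and $k_T=|T|$. The set $S_0\subset T^c$ indexes the $k$ entries of $\vx_{T^c}$ of largest magnitude. Whenever largest entries are selected, ties are broken arbitrarily, and all entries are taken if there are too few.

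\section{Recovery error bounds}

\begin{definition}
The matrix $A$ has the RIP of order $K$ with constants $0<\delta_l<1$ and $\delta_u>0$ if
\[
(1-\delta_l)\norm{\vz}^2\le\norm{A\vz}^2\le(1+\delta_u)\norm{\vz}^2
\]
whenever $\vz$ has at most $\lceil K\rceil$ nonzero entries. We put $\delta=\max\{\delta_l,\delta_u\}$.
\end{definition}

In particular, the principal submatrices of $A^\top A-I$ of size at most $\lceil K\rceil$ have spectral norm at most $\delta$. The RIP enters only through the next lemma.

\begin{lemma}\label{le:rip}
Let $E\subset[n]$, let $s\ge1$ be an integer, and let $A$ have the RIP of order $|E|+s$. Given $\vh\in\R^n$, put $\rho=\normone{\vh_{E^c}}/\sqrt s$. Then there is a set $U\supset E$ such that
\[
\norm{\vh_{U^c}}\le\rho\qquad\text{and}\qquad(1-\delta_l)\norm{\vh_U}\le\sqrt{1+\delta}\,\norm{A\vh}+\delta\rho .
\]
\end{lemma}

\begin{proof}
Put $t=\normone{\vh_{E^c}}/s$, $U=E\cup\{j:|h_j|>t\}$ and $r=|U\setminus E|\le s$. The numbers $|h_j|$, $j\notin U$, are at most $t$ and have sum at most $(s-r)t$. Hence $\norm{\vh_{U^c}}^2\le st^2=\rho^2$.

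Let $\vc=A^\top A\vh_U$, and let $V$ index the $s-r$ entries of $\vc$ outside $U$ of largest magnitude. Under the two constraints just noted, $\sum_{j\notin U}|h_j||c_j|$ is largest when the weight $t$ is placed on each index of $V$. Therefore
\begin{equation}\label{eq:cross}
|\ip{\vc,\vh_{U^c}}|\le t\normone{\vc_V}\le\rho\norm{\vc_V}\le\delta\rho\norm{\vh_U},
\end{equation}
where the last step uses $\vc_V=((A^\top A-I)\vh_U)_V$ and $|U\cup V|\le|E|+s$. It follows that
\begin{align*}
(1-\delta_l)\norm{\vh_U}^2\le\norm{A\vh_U}^2&=\ip{A\vh_U,A\vh}-\ip{\vc,\vh_{U^c}}\\
&\le\big(\sqrt{1+\delta}\,\norm{A\vh}+\delta\rho\big)\norm{\vh_U}.\qedhere
\end{align*}
\end{proof}

The choice of $U$ is taken from \cite{CZ}, and an estimate of the type \eqref{eq:cross} goes back to \cite{CZ2}. The choice of $V$ is what replaces the sparse decompositions of those papers.

\subsection{Error bounds for the constrained program}

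Throughout the rest of this section, $k\ge1$ is an integer, $a>0$ is real, $\vx\in\R^n$ is arbitrary, and
\[
\sigma=\normone{\vx_{T^c\cap S_0^c}}.
\]

\begin{theorem}\label{th:1}
Let $A$ have the RIP of order $(a+1)k+k_T$, and assume that $D:=\sqrt a\,(1-\delta_l)-\delta>0$. If $\norm{\vw}\le\epsilon$, then every solution $\z$ of \eqref{eq:mod1} satisfies
\[
\norm{\z-\vx}\le\frac{2(\sqrt a+1)\sqrt{1+\delta}}{D}\,\epsilon+\Big(\frac{2(\sqrt a+1)\delta}{D}+2\Big)\frac{\sigma}{\sqrt{ak}} .
\]
\end{theorem}

\begin{remark}
This contains \cite[Theorem 2.3]{HL}. There the order is $\max\{(a+1)k+k_T,2ak\}$, the role of $D$ is played by the smaller number $\sqrt a(1-\delta_l)-\sqrt2\delta$, and the second numerator has an extra factor $\sqrt2$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:1}]
Apply Lemma \ref{le:rip} to $\vh=\z-\vx$ with $E=T\cup S_0$ and $s=\lceil ak\rceil$, and write $P=\norm{\vh_U}$. The triangle inequality on $S_0$ and on $E^c$ gives
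\begin{equation}\label{eq:cone}
\normone{\vx_{T^c}}-\normone{\z_{T^c}}\le\normone{\vh_{S_0}}-\normone{\vh_{E^c}}+2\sigma .
\end{equation}
Since $\vx$ is feasible, the left side is nonnegative and $\norm{A\vh}\le2\epsilon$. Thus $\rho\le P/\sqrt a+2\sigma/\sqrt{ak}$, and the lemma yields
\[
\frac{D}{\sqrt a}\,P\le2\sqrt{1+\delta}\,\epsilon+\frac{2\delta\sigma}{\sqrt{ak}},
\qquad
\norm{\vh}\le P+\rho\le\frac{\sqrt a+1}{\sqrt a}\,P+\frac{2\sigma}{\sqrt{ak}} .
\]
Substitute the first inequality into the second.
\end{proof}

\begin{remark}\label{re:sharp}
The same sets $U,V$ give an improvement of the kind suggested in \cite[Remark 2.10]{HL}. We have
\[
P^2=\ip{A\vh_U,A\vh}-\ip{\vc-\vh_U,\vh_U}-\ip{\vc,\vh_{U^c}}.
\]
The last two terms contribute at most $P\norm{(\vc-\vh_U)_U}+\rho\norm{\vc_V}$. Since $\norm{(\vc-\vh_U)_{U\cup V}}\le\delta P$, the Cauchy--Schwarz inequality gives
\[
P\le\sqrt{1+\delta}\,\norm{A\vh}+\delta\sqrt{P^2+\rho^2}.
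\]
As $\sqrt{P^2+\rho^2}\le P\sqrt{1+1/a}+2\sigma/\sqrt{ak}$, Theorem \ref{th:1} also holds with $D=\sqrt a-\delta\sqrt{a+1}$. The resulting condition $\delta<\sqrt{a/(a+1)}$ is that of Cai and Zhang \cite{CZ}, who showed it to be sharp for $T=\emptyset$ and $a\ge1/3$. See \cite{CL} for related conditions with prior support.
\end{remark}

If the error is measured by the whole tail of $\vx$, no smallness of $\delta$ is required. The next statement contains \cite[Theorem 2.6]{HL}.

\begin{theorem}\label{th:0}
Let $A$ have the RIP of order $ak+k_T$. If $\norm{\vw}\le\epsilon$, then every solution $\z$ of \eqref{eq:mod1} satisfies
\[
\norm{\z-\vx}\le\frac{2\sqrt{1+\delta}}{1-\delta_l}\,\epsilon+\Big(\frac{2\delta}{1-\delta_l}+2\Big)\frac{\normone{\vx_{T^c}}}{\sqrt{ak}} .
\]
\end{theorem}

\begin{proof}
For $\vh=\z-\vx$ we have $\norm{A\vh}\le2\epsilon$ and $\normone{\vh_{T^c}}\le2\normone{\vx_{T^c}}$. Apply Lemma \ref{le:rip} with $E=T$ and $s=\lceil ak\rceil$, and use $\norm{\vh}\le\norm{\vh_U}+\rho$.
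\end{proof}

\subsection{Error bound for the tail-lasso}

The following contains \cite[Theorem 2.11]{HL}, where $\kappa$ is replaced by the smaller number $1-\delta-3\sqrt2\theta\delta$ and the first term is doubled.

\begin{theorem}\label{th:2}
Let $A$ have the RIP of order $(a+1)k+k_T$. Put $\theta=\sqrt{(k+k_T)/(ak)}$ and assume that $\kappa:=1-\delta-3\theta\delta>0$. If $\lambda\ge2\|A^\top\vw\|_\infty$, then every solution $\z$ of \eqref{eq:mod2} satisfies
\[
\norm{\z-\vx}\le(3\theta+1)\Big(\frac{3(1+\delta)\lambda\sqrt{k+k_T}}{\kappa^2}+\frac{\sqrt{8\lambda\sigma}}{\kappa}+\frac{8\delta\sigma}{\kappa\sqrt{ak}}\Big)+\frac{4\sigma}{\sqrt{ak}} .
\]
\end{theorem}

\begin{proof}
Take $\vh,E,s,P$ as in the proof of Theorem \ref{th:1}. Expanding $f(\z)\le f(\vx)$ and using \eqref{eq:cone}, we get
\[
\norm{A\vh}^2\le\lambda\normone{\vh}+2\lambda\big(\normone{\vx_{T^c}}-\normone{\z_{T^c}}\big)
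\le\lambda\big(3\sqrt{k+k_T}\,P-\normone{\vh_{E^c}}+4\sigma\big).
\]
Hence $\rho\le3\theta P+4\sigma/\sqrt{ak}$, and Lemma \ref{le:rip} gives $\kappa P\le\sqrt{1+\delta}\,\norm{A\vh}+4\delta\sigma/\sqrt{ak}$. For nonnegative numbers, $X\le Y+Z$ implies $X^2\le Y^2+2XZ$. Since $\delta<1$, we obtain
\[
\kappa^2P^2\le\Big(3(1+\delta)\lambda\sqrt{k+k_T}+\frac{8\kappa\delta\sigma}{\sqrt{ak}}\Big)P+8\lambda\sigma .
\]
Finally, $P^2\le BP+C$ with $B,C\ge0$ implies $P\le B+\sqrt C$, and $\norm{\vh}\le P+\rho\le(3\theta+1)P+4\sigma/\sqrt{ak}$.
\end{proof}

\section{The proximal HPP algorithm for the tail-lasso}

\subsection{The parametrization and the algorithm}

From now on $k$ is the iteration counter. Put $\lambda_j=0$ for $j\in T$ and $\lambda_j=\lambda$ otherwise, and let $\Lambda=\diag(\lambda_j)$. The HPP \cite{Hoff,LLLM} replaces $f$ by
\[
g(\vu,\vv)=\tfrac12\norm{A(\vu\circ\vv)-\vy}^2+\tfrac12\sum_j\lambda_j(u_j^2+v_j^2).
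\]
Since $f(\vz)=\min\{g(\vu,\vv):\vu\circ\vv=\vz\}$, a global minimizer $(\vu,\vv)$ of $g$ gives a solution $\vu\circ\vv$ of \eqref{eq:mod2}. Fix $\alpha>0$. Algorithm 1 of \cite{HL} generates $\vp_k=(\vu_k,\vv_k)$ by
\begin{equation}\label{eq:alg}
\begin{aligned}
\vu_{k+1}&=\operatorname*{argmin}_{\vu}\ g(\vu,\vv_k)+\tfrac1{2\alpha}\norm{\vu-\vu_k}^2,\\
\vv_{k+1}&=\operatorname*{argmin}_{\vv}\ g(\vu_{k+1},\vv)+\tfrac1{2\alpha}\norm{\vv-\vv_k}^2 .
\end{aligned}
\end{equation}
Both subproblems are strongly convex quadratics. With $\gamma(\vz)=A^\top(A\vz-\vy)$, one step $\Phi:(\vu,\vv)\mapsto(\vu',\vv')$ is therefore characterized by
\begin{equation}\label{eq:opt}
\begin{aligned}
\vu&=\vu'+\alpha\big(\gamma(\vu'\circ\vv)\circ\vv+\Lambda\vu'\big),\\
\vv&=\vv'+\alpha\big(\gamma(\vu'\circ\vv')\circ\vu'+\Lambda\vv'\big).
\end{aligned}
\end{equation}
These are nonsingular linear systems for $\vu'$ and then $\vv'$, so $\Phi$ is smooth. Read in the reverse order, they express $\vv$ and then $\vu$ as polynomials in $(\vu',\vv')$. Thus $\Phi$ is a diffeomorphism of $\R^{2n}$. Its fixed points are the critical points of $g$.

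We use the difference-of-squares form of the HPP, as in \cite{OLPW}. In the $2n$ nonnegative variables $\xi_j^\pm=(u_j\pm v_j)^2/4$, the objective is the convex quadratic polynomial
\[
g(\vu,\vv)=F(\xi):=\tfrac12\norm{A(\xi^+-\xi^-)-\vy}^2+\sum_j\lambda_j(\xi_j^++\xi_j^-).
\]
Its partial derivatives are $G_j^\pm=\lambda_j\pm\gamma_j(\vu\circ\vv)$, and
\begin{equation}\label{eq:grad}
\partial_{u_j}g\pm\partial_{v_j}g=(u_j\pm v_j)\,G_j^\pm .
\end{equation}

\subsection{Convergence and its linear rate}

We need three lemmas. The first bounds the step and the gradient by the decrease of $g$, without assuming that the iterates are bounded. Constants implied by $O(\cdot)$ may depend on the data, $\alpha$ and $\vp_0$, but not on $k$.

\begin{lemma}\label{le:step}
The sequence $g(\vp_k)$ is nonincreasing. With $d_k=\sqrt{g(\vp_k)-g(\vp_{k+1})}$, we have $\norm{\vp_{k+1}-\vp_k}\le\sqrt{2\alpha}\,d_k$ and, at $(\vu,\vv)=\vp_k$,
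\begin{equation}\label{eq:step}
(u_j\pm v_j)\,G_j^\pm=O\big((1+|u_j|+|v_j|)\,d_k\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $\vp_{k+1}=(\vu',\vv')=(\vu+\Delta\vu,\vv+\Delta\vv)$. Expanding each quadratic in \eqref{eq:alg} about its minimizer gives
\[
g(\vp_k)-g(\vp_{k+1})\ge\tfrac1{2\alpha}\norm{\vp_{k+1}-\vp_k}^2+\tfrac12\norm{A(\Delta\vu\circ\vv)}^2+\tfrac12\norm{A(\vu'\circ\Delta\vv)}^2 .
\]
So the values $\gamma,\gamma',\gamma''$ of $\gamma(\cdot)$ at $\vu\circ\vv$, $\vu'\circ\vv$, $\vu'\circ\vv'$ differ by $O(d_k)$. Also $\gamma''=O(1)$, because $g(\vp_{k+1})\le g(\vp_0)$. By \eqref{eq:opt},
\begin{align*}
\nabla_{\vu}g(\vp_k)&=(\gamma-\gamma')\circ\vv-(\Lambda+\alpha^{-1}I)\Delta\vu,\\
\nabla_{\vv}g(\vp_k)&=(\gamma-\gamma'')\circ\vu-\gamma''\circ\Delta\vu-(\Lambda+\alpha^{-1}I)\Delta\vv .
\end{align*}
Together with \eqref{eq:grad}, this proves \eqref{eq:step}.
\end{proof}

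The second lemma takes the place of KL theory. It is a function-value version of the natural-residual error bound of Robinson \cite{Rob} and Luo and Tseng \cite{LT}. Our comparison point $\bar\xi$ is allowed to have negative entries, so linear algebra is enough.

\begin{lemma}\label{le:quad}
Let $F$ be a polynomial of degree at most two on $\R^N$, and let $G=\nabla F$. For $\xi\ge0$ put
\[
R(\xi)=\sum_i|G_i(\xi)|\min\{\xi_i,|G_i(\xi)|\}.
\]
There are a finite set $\mathcal V\subset\R$ and $C,\eta>0$ such that $\dist(F(\xi),\mathcal V)\le CR(\xi)$ for all $\xi\ge0$ with $R(\xi)\le\eta$.
\end{lemma}

\begin{proof}
For $J\subset[N]$ consider the affine map $L_J(\xi)=G(\xi)_J+\xi_{J^c}$. If $\xi,\xi'$ are zeros of $L_J$, then
\[
F(\xi)-F(\xi')=\tfrac12\ip{G(\xi)+G(\xi'),\xi-\xi'}=0 .
\]
So $F$ takes finitely many values on the zero sets of these maps. Let $\mathcal V$ be the set of those values.

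Given $\xi\ge0$, take $J=\{i:|G_i(\xi)|\le\xi_i\}$, so that $\norm{L_J(\xi)}^2\le R(\xi)$. An affine map without zeros is bounded away from zero, since its range is closed. Hence $L_J$ has a zero if $R(\xi)\le\eta$ with $\eta$ small. The pseudoinverse of its linear part then provides a zero $\bar\xi$ with $\norm{\xi-\bar\xi}\le C'\norm{L_J(\xi)}$. As there are finitely many $J$, both $\eta$ and $C'$ can be chosen independently of $J$. Since $\bar\xi_{J^c}=0$, Taylor's formula at $\xi$ gives
\[
|F(\xi)-F(\bar\xi)|\le\sum_{i\notin J}|G_i(\xi)|\,\xi_i+\norm{G(\xi)_J}\norm{\xi-\bar\xi}+\tfrac12\|\nabla^2F\|\,\norm{\xi-\bar\xi}^2 .
\]
Each of the three terms is at most a constant times $R(\xi)$.
\end{proof}

The third lemma is known \cite{Lee}, and is usually deduced from the center-stable manifold theorem. Only the classical cone estimate behind that theorem (see \cite{Shub}) is needed.

\begin{lemma}\label{le:cone}
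Let $\Phi$ be a $C^1$ diffeomorphism of $\R^N$. Call a fixed point \emph{unstable} if the derivative of $\Phi$ there has an eigenvalue of modulus greater than one. Then the points whose orbits converge to an unstable fixed point form a Lebesgue null set.
\end{lemma}

\begin{proof}
Let $M$ be the derivative at an unstable fixed point. Split $\R^N=X\oplus Y$ into the $M$-invariant subspaces belonging to the eigenvalues of modulus $>1$ and $\le1$, so that $X\ne\{0\}$. Choose $\mu>\nu>1$ and norms on $X$ and $Y$ for which $M$ stretches $X$ by at least $\mu$ and $Y$ by at most $\nu$. Give $\R^N$ the maximum of the two norms. On a small closed ball $B$ about the fixed point, $\Phi-M$ has Lipschitz constant at most $(\mu-\nu)/2$.

If two points of $B$ differ by $(x,y)\in X\oplus Y$ with $\|y\|\le\|x\|$, then their images differ by $(x',y')$ with
\[
\|y'\|\le\tfrac{\mu+\nu}2\|x\|\le\|x'\| .
\]
By iteration, two distinct points that differ by a vector in $X$ cannot both remain in $B$ forever. The closed set $W_B=\bigcap_{k\ge0}\Phi^{-k}(B)$ thus meets each translate of $X$ at most once, and is null by Fubini's theorem. The interiors of countably many such balls cover all unstable fixed points. An orbit converging to one of these points starts in one of the countably many null sets $\Phi^{-k}(W_B)$.
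\end{proof}

\begin{theorem}\label{th:conv}
Let $A$, $\vy$, $T$ and $\lambda,\alpha>0$ be arbitrary, and let $\vp_k$ be generated by \eqref{eq:alg}.
\begin{itemize}
\item[(i)] For every $\vp_0$, the sequence converges to a critical point $\vp^*=(\vu^*,\vv^*)$ of $g$.
\item[(ii)] For Lebesgue almost every $\vp_0$, the limit is a global minimizer of $g$.
\item[(iii)] Put $\vz^*=\vu^*\circ\vv^*$. Suppose that no index $j$ has both $u_j^*=v_j^*=0$ and $|\gamma_j(\vz^*)|=\lambda_j$. Then $\norm{\vp_k-\vp^*}\le c\tau^k$ for some $c>0$, some $\tau\in(0,1)$ and all $k$.
\end{itemize}
\end{theorem}

\begin{remark}
This contains \cite[Theorem 3.7]{HL}. For the rate, that theorem assumes $T\subset\supp(\vz^*)$ and strict complementarity, meaning that $-\gamma(\vz^*)$ lies in the relative interior of the subdifferential of $\vz\mapsto\lambda\normone{\vz_{T^c}}$ at $\vz^*$. Then $z_j^*=0$ forces $j\notin T$ and $|\gamma_j(\vz^*)|<\lambda$, so (iii) applies. The other assumptions made there, namely $\operatorname{rank}A=m$, $|T|\le m$, $\|\vz^*\|_0\le m$ and a suitable choice of $\alpha$, are not needed.
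\end{remark}

\begin{remark}\label{re:scale}
For $j\in T$, the function $g$ is invariant under $(u_j,v_j)\mapsto(tu_j,v_j/t)$. So $g$ is not coercive when $T\ne\emptyset$. Moreover, a minimizer with $z_j^*\ne0$ for some $j\in T$ lies on a curve of minimizers, and its Hessian is singular. The arguments of \cite{HL} for boundedness of the iterates and for the exponent $1/2$ therefore do not apply as written to $T\neq\emptyset$. The proof below shows that the theorem stated there is nevertheless true.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:conv}]
Let $g_\infty=\lim g(\vp_k)$ and $e_k=g(\vp_k)-g_\infty$, so that $d_k^2=e_k-e_{k+1}\to0$. At the point $\vp_k$ write $r_j=|u_j|+|v_j|$. Estimate \eqref{eq:step} has two consequences.
\begin{itemize}
\item[(a)] If $r_j$ is bounded above, then $\xi_j^\pm(G_j^\pm)^2=O(d_k^2)$.
\item[(b)] If $j\in T$ and $r_j$ is bounded away from zero, then $(G_j^\pm)^2=O(d_k^2)$.
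\end{itemize}
For (b), use the sign with $|u_j\pm v_j|=r_j$, and note that $|G_j^+|=|G_j^-|$ for $j\in T$. Let $R_k$ be the value at $\vp_k$ of the function $R$ of Lemma \ref{le:quad}. With indices omitted, each of its $2n$ terms satisfies
\begin{equation}\label{eq:three}
|G|\min\{\xi,|G|\}=\frac{\xi G^2}{\max\{\xi,|G|\}}\le\min\big\{(\xi G^2)^{2/3},\,G^2\big\},
\end{equation}
where $0/0$ is read as $0$.

(i) For $j\notin T$, (a) applies because $\frac\lambda2(u_j^2+v_j^2)\le g(\vp_0)$. For $j\in T$, use (a) at the steps where $r_j\le1$ and (b) at the others. By \eqref{eq:three}, $R_k=O(d_k^{4/3})\to0$. Lemma \ref{le:quad} now shows that $g_\infty\in\mathcal V$. For large $k$ it is the point of $\mathcal V$ nearest to $g(\vp_k)$, so
\begin{equation}\label{eq:gap}
e_k\le CR_k\qquad\text{for all large }k.
\end{equation}
Thus $e_k^{3/4}\le C_1d_k$ for large $k$, and
\[
d_k=\frac{e_k-e_{k+1}}{d_k}\le C_1\frac{e_k-e_{k+1}}{e_k^{3/4}}\le4C_1\big(e_k^{1/4}-e_{k+1}^{1/4}\big).
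\]
The resulting bound is trivially true if $d_k=0$. The right side telescopes, as in the classical finite-length argument \cite{AMA}, so $\sum d_k<\infty$. By Lemma \ref{le:step} the sequence $\vp_k$ converges. Its limit is a fixed point of $\Phi$, hence a critical point. By \eqref{eq:grad},
\begin{equation}\label{eq:comp}
\xi_j^\pm G_j^\pm=0\quad\text{at }\vp^*,\qquad j\in[n].
\end{equation}

(ii) Consider any critical point $\vp^*$, and let $\xi^*$ and $G$ be evaluated there, so that \eqref{eq:comp} holds. If $G\ge0$, convexity gives $F(\xi)\ge F(\xi^*)+\ip{G,\xi}\ge F(\xi^*)$ for all $\xi\ge0$, and $\vp^*$ is a global minimizer.

Otherwise $|\gamma_j|>\lambda_j$ for some $j$, where $\gamma_j=\gamma_j(\vz^*)$. Both $G_j^\pm$ are then nonzero, so $u_j^*=v_j^*=0$. Hence the $j$th equations of \eqref{eq:opt}, linearized at $\vp^*$, involve no other coordinates:
\[
(1+\alpha\lambda_j)u_j'=u_j-\alpha\gamma_jv_j,\qquad(1+\alpha\lambda_j)v_j'=v_j-\alpha\gamma_ju_j' .
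\]
The derivative of $\Phi$ at $\vp^*$ is thus block triangular, with a $2\times2$ diagonal block whose eigenvalues are the roots $\mu$ of
\[
\big((1+\alpha\lambda_j)\mu-1\big)^2-\alpha^2\gamma_j^2\mu .
\]
At $\mu=1$ this polynomial equals $\alpha^2(\lambda_j^2-\gamma_j^2)<0$, so it has a root $\mu>1$. Every critical point that is not a global minimizer is therefore unstable, and (ii) follows from (i) and Lemma \ref{le:cone}.

(iii) We claim that $R_k=O(d_k^2)$ for large $k$. If $j\in T$ and $(u_j^*,v_j^*)\ne0$, the terms with index $j$ are $O(d_k^2)$ by (b) and \eqref{eq:three}. For any other $j$, (a) and \eqref{eq:three} give the same bound, provided that $\max\{\xi_j^\pm,|G_j^\pm|\}>0$ at $\vp^*$ for both signs. Suppose, say, that $\xi_j^+=G_j^+=0$ there. Then $|\gamma_j(\vz^*)|=\lambda_j$, so $(u_j^*,v_j^*)\ne0$ by hypothesis, and hence $j\notin T$. But then $\xi_j^->0$ and $G_j^-=2\lambda>0$, contrary to \eqref{eq:comp}. The other sign is symmetric, and the claim follows.

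Now \eqref{eq:gap} gives $e_k\le C_2(e_k-e_{k+1})$ for large $k$, with some $C_2>1$. So $e_k$ decays geometrically, and so does the bound
\[
\norm{\vp_k-\vp^*}\le\sqrt{2\alpha}\sum_{i\ge k}d_i\le\sqrt{2\alpha}\sum_{i\ge k}\sqrt{e_i}.\qedhere
\]
\end{proof}

\section{Discussions}

The recovery bounds of \cite{HL} reduce to Lemma \ref{le:rip}, and the convergence and rate of the algorithm reduce to Lemmas \ref{le:step} and \ref{le:quad}. Because Lemma \ref{le:quad} requires no bound on $\xi$, boundedness of the iterates comes out as a conclusion of the argument.

As in \cite{HL}, the set $T$ is fixed throughout. The adaptive version of the algorithm, in which $T$ changes from step to step and small coordinates are thresholded, is not covered. We have also not tried to estimate the rate $\tau$ in terms of RIP constants.

\end{document}
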